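\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1.}\ }
\newcommand{\rem}[1]{\par\medskip\noindent\textit{Remark #1.}\ }
\newcommand{\done}{\hfill$\square$\par}

\title{Sharp Gaussian limits and maximum likelihood asymptotics for the $\alpha$-transformed Dirichlet model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to model a vector of $D$ proportions is to assume that it becomes Dirichlet after its components are raised to a power $\alpha$ and renormalised. Pantazis, Tsagris and Wood \cite{ptw} showed that, for fixed data and suitably scaled parameters, the log-likelihood of this model has a Gaussian limit as $\alpha\to0$. We prove a non-asymptotic expansion which is uniform in the sample size $n$ and in $D$. For $D\ge3$ it gives the total variation distance between the model and its limit, with an error of optimal order $|\alpha|$ that does not depend on $n$ or $D$. For bounded parameters, the Gaussian limit is valid if and only if $nD\alpha^2\to0$. We then remove the scaling assumption and find the distance to the closest logistic normal model: exactly in the limit of large Dirichlet parameters, and up to absolute constants for all parameters. Finally, we explain the large parameter estimates seen in practice. At and near the Gaussian limit, the global maximum likelihood estimators of the Dirichlet parameters, divided by $n$, converge in law to a multiple of the reciprocal of a possibly non-central chi-squared variable.
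\end{abstract}

\section{Introduction}

A composition is a vector $x\in(0,1)^D$ with $\sum_jx_j=1$. Aitchison \cite{ait} proposed analysing such vectors through their centred log-ratios
\begin{equation}\label{clr}
w=H\log x,\qquad H=I_D-D^{-1}\mathbf 1\mathbf 1^\top ,
\end{equation}
which lie in the space $\HH=\{w\in\mathbb R^D:\sum_jw_j=0\}$ of dimension $d=D-1$. Here and below, functions of vectors act componentwise. When $w$ is Gaussian, $x$ is called logistic normal. The $\alpha$-transformations of Tsagris, Preston and Wood \cite{tpw} interpolate between (\ref{clr}) and the raw proportions.\medskip

Pantazis, Tsagris and Wood \cite{ptw} fitted a Dirichlet distribution to $\alpha$-transformed data. They observed that small estimates of $\alpha$ come with very large estimates of the Dirichlet parameters. Their main result, Proposition 1 of \cite{ptw}, takes these parameters to be $b(1+\alpha c_j)/\alpha^2$. It expands the log-likelihood as a Gaussian log-likelihood, plus a term linear in $\alpha$, plus $O(\alpha^2)$. The data, the dimension, $b$ and $c$ are all held fixed.\medskip

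This leaves three questions. How small must $\alpha$ be, in terms of $n$ and $D$, for the limit to be valid? How close is the model to a logistic normal model when its parameters do not have this special scaling? And how large are the maximum likelihood estimators? Propositions 1, 2 and 3 below answer these questions in turn for $D\ge3$.\medskip

Section 2 discusses related work, and Section 3 recalls the model. The results are stated in Section 4 and illustrated in Section 5. Section 6 contains the proofs, and Section 7 some concluding comments.

\section{Gaussian approximation and choice of distance}

We compare distributions by the total variation distance $\TV(P,Q)=\sup_B|P(B)-Q(B)|$. It does not depend on the coordinates used on the simplex, and when applied to whole samples it measures how well any test can tell two models apart. Throughout, $\xi$ is a standard normal variable with distribution function $\Phi$, and
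\[
\Psi(\tau)=2\Phi(\tau/2)-1
\]
is the distance between $\mathcal N(0,1)$ and $\mathcal N(\tau,1)$.\medskip

Aitchison and Shen \cite{as} identified the logistic normal distribution closest in Kullback--Leibler divergence to a Dirichlet distribution with parameters $a_1,\dots,a_D$. Johndrow and Bhattacharya \cite[Theorem 3.1]{jb} proved that this divergence is less than $\frac12\sum_ja_j^{-1}+(6\sum_ja_j)^{-1}$ when all $a_j>1/2$. By Pinsker's inequality, their result already gives an upper bound of the right order for the distance to the logistic normal family. Proposition 2 supplies the matching lower bound and the exact limit.\medskip

Ouimet \cite{oui} gave a density expansion and a total variation upper bound for the normal approximation of the untransformed Dirichlet. Katsevich \cite{kat} showed that the error of a high-dimensional Laplace approximation is led by a cubic polynomial, and used hypercontractivity to obtain lower bounds, including one for a Dirichlet posterior. We use the same device. These results concern one specified Gaussian and are informative when the distance is small. Our formulae cover all distances between $0$ and $1$, and our lower bounds apply to every Gaussian. For the latter we compare a density with its reflection, an idea which also underlies the skew-symmetric approximations of \cite{pds}.\medskip

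Parameter estimates that diverge near an embedded limiting model are familiar for univariate families; see Cheng and Iles \cite{ci}. Prentice \cite{pre} reparametrised the log-gamma family so that the normal distribution becomes a regular interior point. The local part of the proof of Proposition 3 is a multivariate version of his idea. The global part combines Proposition 2 with a theorem of D\"umbgen, Samworth and Schuhmacher \cite{dss}.

\section{Review of the $\alpha$-transformed Dirichlet model}

Let $\alpha\ne0$, $a\in(0,\infty)^D$ and $a_+=\sum_ja_j$. The model states that $u=x^\alpha/\sum_kx_k^\alpha$ has the Dirichlet distribution with parameter $a$. It is a subfamily of the shifted-scaled Dirichlet family \cite{monti}. Let $P$ be the resulting law of $w$, and $P^n$ the law of $n$ independent copies $w_1,\dots,w_n$. If the $G_j$ are independent gamma variables with shapes $a_j$ and unit scale, then
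\begin{equation}\label{gamma}
\alpha^{-1}H\log G\sim P .
\end{equation}
Given $\alpha$, every $a$ can be written uniquely in the form used in \cite{ptw},
\begin{equation}\label{param}
a_j=\frac b{\alpha^2}(1+\alpha c_j),\qquad b>0,\quad c\in\HH .
\end{equation}
Write $\ell(\alpha,b,c)$ for the log-likelihood of a sample $x_1,\dots,x_n$. The limit found in \cite{ptw} is
\[
\ell_0(b,c)=\frac{nd}2\log\frac b{2\pi}-\frac b2\sum_{i=1}^n|w_i-c|^2-\frac n2\log D-\sum_{i,j}\log x_{ij},
\]
which is the log-likelihood of the model $w\sim Q_{b,c}=\mathcal N(c,b^{-1}H)$.\medskip

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. The letter $C$ denotes a positive absolute constant, which may change from line to line. We write $A\asymp B$ when $B/C\le A\le CB$.

\section{Sharp Gaussian limits}

\subsection{The coalescing case}

Define
\begin{equation}\label{IJ}
I=\frac{D-2}D\left(\frac{|c|^2}2+\frac{D-1}{6b}\right),\qquad J=I+\frac b4|Hc^2|^2 .
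\end{equation}
Our first result strengthens Proposition 1 of \cite{ptw}.

\head{Proposition 1}{\itshape Let $n\ge1$ and $D\ge2$, let $a$ be given by (\ref{param}), and put
\[
\eta=|\alpha|\Big(b^{-1/2}+b\max_j|c_j|^3\Big),\qquad \tau^2=n\alpha^2J,\qquad \nu^2=n\alpha^2\big(D/b+|c|^2\big).
\]
Suppose that $\eta\le1/8$.

(i) The log-likelihood satisfies
\begin{equation}\label{expansion}
\ell(\alpha,b,c)=\ell_0(b,c)-\frac{\alpha b}6\sum_{i=1}^n\sum_{j=1}^D(w_{ij}^3-c_j^3)-\frac{\tau^2}2+R,
\end{equation}
where, under $Q_{b,c}^n$, $|\E R|\le C\eta\nu^2$ and $\Var R\le C\eta^2\nu^2$.

(ii) If $D\ge3$, then $\nu^2\le27\tau^2$ and
\begin{equation}\label{tv}
\big|\TV(P^n,Q_{b,c}^n)-\Psi(\tau)\big|\le C\eta .
\end{equation}}

\head{Corollary 1}{\itshape Let $\alpha\to0$, and let $n$, $D\ge3$, $b$ and $c$ vary in any way such that $b$, $1/b$ and $\max_j|c_j|$ stay bounded. Then $\ell(\alpha,b,c)-\ell_0(b,c)\to0$ in $Q^n_{b,c}$-probability if and only if $nD\alpha^2\to0$.}

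\head{Proof of Corollary 1}With $\Lambda=\ell-\ell_0$, the distance in (\ref{tv}) equals $\E(1-e^\Lambda)_+=\frac12\E|e^\Lambda-1|$. It therefore tends to $0$ exactly when $\Lambda\to0$ in probability. By (\ref{tv}), this happens exactly when $\tau\to0$. Finally, $J/D$ is bounded above and away from $0$.\done

\rem{1}The term $-\tau^2/2$ is part of the $O(\alpha^2)$ remainder in \cite{ptw}. When $nD\alpha^2$ is of order one, it is as large as the linear term, while $R$ still tends to $0$. The linear term in \cite{ptw} has the opposite sign on $\sum_jc_j^3$. The sign in (\ref{expansion}) is the one that gives the score mean zero.

\rem{2}The order $|\alpha|$ of the error in (\ref{tv}) cannot be improved. Take $n=1$, $D=3$, $b=1$ and $c=0$, and let $S$ be the linear term in (\ref{expansion}). By (i), the distance is $\frac12\E|S|+O(\alpha^2)$. In polar coordinates on $\HH$, $S$ is a multiple of $r^3\cos3\varphi$, which gives $\frac12\E|S|=\sqrt{3/8}\,\tau/\sqrt{2\pi}$. On the other hand, $\Psi(\tau)\sim\tau/\sqrt{2\pi}$, and $\tau=|\alpha|/3$.

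\rem{3}Part (ii) fails for $D=2$. In that case $J=0$, although the distance tends to $1$ as $n\to\infty$ with $\alpha$ fixed.

\subsection{The general case and a converse}

We now allow arbitrary $\alpha$ and $a$. The Laplace approximation to $P$ (compare \cite{mac}) is
\[
N=\mathcal N\big(\alpha^{-1}H\log a,\ \alpha^{-2}H\diag(1/a)H\big).
\]
Put $a_{\min}=\min_ja_j$ and
\begin{equation}\label{rho}
\rho^2=\frac16\Big(\sum_j\frac1{a_j}-\frac{3D-2}{a_+}\Big),\qquad
\sigma_a^2=\rho^2+\frac14\Big(\sum_j\frac1{a_j}-\frac{D^2}{a_+}\Big).
\end{equation}
Since $\sum_ja_j^{-1}\ge D^2/a_+$, and $(3D-2)/D^2\le7/9$ for $D\ge3$, we have
\begin{equation}\label{rhobound}
\frac1{27}\sum_j\frac1{a_j}\le\rho^2\le\frac16\sum_j\frac1{a_j}\qquad(D\ge3).
\end{equation}

\head{Proposition 2}{\itshape Let $n\ge1$, $D\ge3$, $\alpha\ne0$ and $a\in(0,\infty)^D$.

(i) We have $|\TV(P^n,N^n)-\Psi(\sqrt n\,\sigma_a)|\le Ca_{\min}^{-1/2}$.

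(ii) As $a_{\min}\to\infty$, uniformly in $n$, $D$ and all remaining parameters,
\[
\inf_Q\TV(P^n,Q^n)=\Psi(\sqrt n\,\rho)+o(1),
\]
where the infimum is over all non-degenerate Gaussian laws $Q$ on $\HH$.

(iii) For every $a$, and every law $\widetilde Q$ on $\HH^n$ which is symmetric about some point,
\[
\TV(P^n,\widetilde Q)\asymp\min(1,\sqrt n\,\rho)+\TV(N^n,\widetilde Q).
\]}

\rem{4}By (iii), a sequence of these models can be approximated in total variation by logistic normal models if and only if $n\sum_j1/a_j\to0$. Allowing other symmetric laws for the log-ratios, such as multivariate $t$ laws, does not change this. For Gaussian $\widetilde Q$, the last term in (iii) is a distance between two Gaussians, for which see \cite{dmr}.

\rem{5}If $a=\gamma/\alpha^2$ with $\gamma$ fixed, (i) shows that $w-\alpha^{-1}H\log\gamma$ converges in total variation to $\mathcal N(0,H\diag(1/\gamma)H)$ as $\alpha\to0$. This corrects Corollary 1 of \cite{ptw}, which agrees with it only when the $\gamma_j$ are equal.

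\subsection{The maximum likelihood estimator}

For $\theta=(\alpha,b,c)$, write $P_\theta$ for $P$ when $\alpha\ne0$, and for $Q_{b,c}$ when $\alpha=0$.

\head{Proposition 3}{\itshape Fix $D\ge3$, $b>0$, $c\in\HH$ and $h\in\mathbb R$, and let $w_1,\dots,w_n$ be a sample from $P_{(h/\sqrt n,\,b,\,c)}$. With probability tending to one, the likelihood has a unique global maximiser $(\hat\alpha,\hat a)$ over $\alpha\ne0$, $a\in(0,\infty)^D$. Moreover, with $I$ as in (\ref{IJ}),
\[
\Big(\sqrt{nI}\,\hat\alpha,\ \frac{\hat a}n\Big)\ \xrightarrow{\ d\ }\ \Big(\zeta,\ \frac{bI}{\zeta^2}\,\mathbf 1\Big),\qquad \zeta\sim\mathcal N(h\sqrt I,1),
\]
and the estimators $\hat b$ and $\hat c$ obtained from (\ref{param}) are consistent.}

\rem{6}This accounts for the phenomenon reported in \cite{ptw}. When $h=0$, every fitted Dirichlet parameter is of order $n$, and $\hat a_j/n$ converges in law to
\[
\frac{(D-2)(D-1+3b|c|^2)}{6D\,\xi^2}.
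\]
The upper tail of this limit decays like $t^{-1/2}$, so estimates much larger than $n$ are not unusual. When $h\ne0$, the true $a_j$ are finite, but $\hat a_j/a_j$ has the non-degenerate limit $h^2I/\zeta^2$.

\section{Numerical results}

Table 1 evaluates our formulae at the direct maximum likelihood estimates in Tables 1--4 of \cite{ptw}, with sample sizes taken from the descriptions of the data given there. The models have not been refitted. The entries are values of asymptotic expressions and are not certified bounds.

\begin{table}[ht]
\centering
\caption{The quantities in Propositions 2 and 3 for four fitted models. Here $\hat I$ is $I$ evaluated at $(\hat b,\hat c)$.}
\medskip
\begin{tabular}{lrrrccc}\hline
Dataset&$n$&$D$&$\hat\alpha$&$\sqrt n\,\rho$&$\Psi(\sqrt n\,\rho)$&$(n\hat I)^{1/2}|\hat\alpha|$\\\hline
Mammals&24&5&$0.06$&0.120&0.048&0.555\\
East Bay Clams&20&3&$0.28$&0.099&0.040&0.116\\
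OECD&20&4&$0.14$&0.188&0.075&0.975\\
GRTA&92&3&$-0.04$&0.019&0.008&0.332\\\hline
\end{tabular}
\end{table}

In each case $\hat\alpha$ is within one asymptotic standard error of $0$. The values of $\Psi$ suggest that a whole sample from any of the fitted models would be hard to distinguish from a logistic normal sample.

\section{Proofs}

Let $Z$ be a standard Gaussian vector in a subspace of a Euclidean space, and let $\Pi$ be the orthogonal projection onto that subspace. Put $\wick{Z_k}=Z_k$, $\wick{Z_k^2}=Z_k^2-\Pi_{kk}$ and $\wick{Z_k^3}=Z_k^3-3\Pi_{kk}Z_k$. We use the following standard facts \cite{np}.
\begin{itemize}
\item[(G1)] $\wick{Z_k^q}$ lies in the $q$th Wiener chaos. Different chaoses are orthogonal, and $\E(\wick{Z_k^q}\,\wick{Z_l^q})=q!\,\Pi_{kl}^q$.
\item[(G2)] $\Var F\le\E|\nabla F|^2$ for smooth square-integrable $F$ (the Poincar\'e inequality).
\item[(G3)] If $F$ is a polynomial of degree at most $3$, then $\|F\|_4\le C\|F\|_1$ and $\E|\nabla F|^2\le3\Var F$.
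\item[(G4)] Let $F=F_1+F_2+F_3\ne0$ with $F_q$ in the $q$th chaos, and let $\widetilde F=F_1+F_2/2+F_3/3$. For every $1$-Lipschitz $g$ \cite[Theorem 5.1.3]{np},
\[
|\E g(F)-\E g(\|F\|_2\,\xi)|\le\big\{\Var\ip{\nabla F}{\nabla\widetilde F}\big\}^{1/2}\big/\|F\|_2 .
\]
\end{itemize}

One notation will cover both Gaussian approximations. Write $a_j=s_j(1+t_j)$, where $s_j>0$ and $\sum_js_jt_j=0$. Put $s_+=\sum_js_j$, $p_j=s_j/s_+$ and
\[
\delta_j=|t_j|+s_j^{-1/2},\qquad V=\sum_j\delta_j^2,\qquad\bar\eta=\max_js_j\delta_j^3 .
\]
Since $s_j\delta_j^2\ge1$, we have $\delta_j\le\bar\eta$ and $s_j\delta_j^4\le\bar\eta^2$. Define
\[
y_j=\alpha w_j-\log s_j-\sum_kp_k(\alpha w_k-\log s_k),\qquad Z_j=\sqrt{s_j}\,(y_j-t_j).
\]
The map $w\mapsto Z$ is an affine bijection of $\HH$ onto the orthogonal complement $\EE$ of $\sqrt p$, for which $\Pi=I_D-\sqrt p\sqrt p^{\top}$. Unless stated otherwise, expectations are taken with $Z$ standard Gaussian in $\EE$. Let $e^{\lambda}$ be the density of $P$ with respect to this Gaussian law.

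Let $S$ be $-\frac16\sum_js_jy_j^3$ minus its mean. Substituting $y_j=t_j+Z_j/\sqrt{s_j}$ and using $\ip{\sqrt p}Z=0$, we find $S=S_1+S_2+S_3$, where
\[
S_1=-\frac12\sum_j\big(s_j^{1/2}t_j^2+s_j^{-1/2}\big)Z_j,\quad
S_2=-\frac12\sum_jt_j\wick{Z_j^2},\quad
S_3=-\frac16\sum_js_j^{-1/2}\wick{Z_j^3}.
\]
Put $T_q=\sum_js_jt_j^q$ and $r=\sum_j1/s_j$. By (G1), $\sigma^2=\E S^2$ is the sum of
\begin{equation}\label{vars}
\begin{gathered}
\E S_1^2=\frac14\Big\{T_4+2|t|^2+r-\frac{(T_2+D)^2}{s_+}\Big\},\\
\E S_2^2=\frac{|t|^2}2-\frac{T_2}{s_+},\qquad
\E S_3^2=\frac16\Big(r-\frac{3D-2}{s_+}\Big).
\end{gathered}
\end{equation}
We need two cases.
\begin{itemize}
\item[(A)] $s_j=b/\alpha^2$ and $t=\alpha c$. Then $y=\alpha w$, the Gaussian law is $Q_{b,c}$, and $S=-\frac{\alpha b}6\sum_j(w_j^3-c_j^3)$. By (\ref{vars}), $\E S_2^2+\E S_3^2=\alpha^2I$ and $\sigma^2=\alpha^2J$. Also $\bar\eta\le4\eta$ and $nV\le2\nu^2$. For $D\ge3$ we have $I\ge|c|^2/6+D/(27b)$, so $\nu^2\le27n\sigma^2$.
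\item[(B)] $s=a$ and $t=0$. Then the Gaussian law is $N$, $S_2=0$, $\E S_3^2=\rho^2$, $\sigma=\sigma_a$, $V=\sum_j1/a_j$ and $\bar\eta=a_{\min}^{-1/2}$.
\end{itemize}
In both cases $V\le54\sigma^2$ when $D\ge3$. For a sample, we write $\Lambda$, $F$ and $F_q$ for the sums of $\lambda$, $S$ and $S_q$ over the $n$ observations. They are functions of a standard Gaussian vector in $\EE^n$, again called $Z$. Put $\tau^2=n\sigma^2=\E F^2$.

\head{Proof of Proposition 1 and of Proposition 2(i)}We use Lemmas 1 and 2, which follow this proof. By Lemma 1 and independence, if $\bar\eta\le1/2$ then
\begin{equation}\label{sample}
\Var(\Lambda-F)\le C\bar\eta^2nV,\qquad|\E\Lambda+\tau^2/2|\le C\bar\eta\,nV .
\end{equation}
In case (A) this is Proposition 1(i).

Now let $D\ge3$, in either case, so that $nV\le54\tau^2$. The distance to be estimated is $\E g(\Lambda)$, where $g(v)=(1-e^v)_+$. Also $\E g(\tau\xi-\tau^2/2)=\Psi(\tau)$. We must show that these differ by at most $C\bar\eta$, so we may assume that $\bar\eta$ is less than a small absolute constant. Then (\ref{sample}) gives $\mu=\E\Lambda\le-\tau^2/4$ and $\Var\Lambda\le4\tau^2$. We make three replacements.

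First, let $Y=\max(\Lambda,F+\mu)$. Then $|g(\Lambda)-g(F+\mu)|\le|\Lambda-F-\mu|\min(1,e^Y)$. Chebyshev's inequality gives
\[
\E\min(1,e^{2Y})\le e^{-\tau^2/4}+\Pr(Y>-\tau^2/8)\le C/\tau^2 .
\]
Since $\|\Lambda-F-\mu\|_2\le C\bar\eta\tau$, the Cauchy--Schwarz inequality yields $|\E g(\Lambda)-\E g(F+\mu)|\le C\bar\eta$.

Second, Lemma 2 gives $|\E g(F+\mu)-\E g(\tau\xi+\mu)|\le C\bar\eta$.

Third, for $v\le-\tau^2/4$, the derivative of $v\mapsto\E g(\tau\xi+v)$ has absolute value at most $\E e^{(\tau\xi+v)/4}\le e^{-\tau^2/32}$. Replacing $\mu$ by $-\tau^2/2$ therefore costs at most $C\bar\eta\tau^2e^{-\tau^2/32}\le C\bar\eta$.\done

\head{Lemma 1}{\itshape If $D\ge2$ and $\bar\eta\le1/2$, then $\Var(\lambda-S)\le C\bar\eta^2V$ and $|\E\lambda+\sigma^2/2|\le C\bar\eta V$.}

\head{Proof of Lemma 1}Put $M=\sum_jp_je^{y_j}$, so that $u_j=p_je^{y_j}/M$. Since $\sum_jp_jy_j=0$, we have $M\ge1$.

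Under $P$, the vector $(\log(u_j/u_D))_{j<D}$ has density $\Gamma(a_+)\prod_j\{u_j^{a_j}/\Gamma(a_j)\}$. Up to a translation, this vector equals $(Z_j/\sqrt{s_j}-Z_D/\sqrt{s_D})_{j<D}$. As a linear map on $\EE$, the latter has squared Jacobian
\[
\det\{\diag(1/s_j)_{j<D}+\mathbf 1\mathbf 1^\top/s_D\}=s_+\Big/\prod_js_j .
\]
Write $\log\Gamma(v)=(v-\frac12)\log v-v+\frac12\log2\pi+\omega(v)$. Using $a_+=s_+$, we obtain the exact formula
\begin{equation}\label{exact}
\lambda=\kappa+\frac12\sum_js_jy_j^2-s_+\log M,
\end{equation}
where
\[
\kappa=\frac{T_2}2-\sum_j\Big(a_j-\frac12\Big)\log(1+t_j)+\omega(s_+)-\sum_j\omega(a_j).
\]
Each $y_j$ is Gaussian, with absolute mean and standard deviation at most $\delta_j\le1/2$. Hence
\begin{equation}\label{moments}
\big\||y_j|^qe^{|y_j|}\big\|_4\le C\delta_j^q\quad(1\le q\le5),\qquad\|M-1\|_4\le C\sum_jp_j\delta_j^2 .
\end{equation}

\emph{The variance.} Differentiate (\ref{exact}) and use $\Pi\sqrt s=0$. This gives $\nabla(\lambda-S)=-\Pi v$, where
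\[
v_j=\sqrt{s_j}\,\Big\{\frac{e^{y_j}-1-y_j-y_j^2/2}M-\frac{M-1}M\Big(y_j+\frac{y_j^2}2\Big)\Big\}.
\]
By (G2), (\ref{moments}) and Jensen's inequality,
\[
\Var(\lambda-S)\le C\sum_js_j\delta_j^6+Cs_+\Big(\sum_jp_j\delta_j^2\Big)^3\le C\sum_js_j\delta_j^6\le C\bar\eta^2V .
\]

\emph{The mean.} All implied constants in this step are absolute. Put $m_q=\sum_jp_jy_j^q$. Since $M\ge1$,
\[
\log M=(M-1)-\tfrac12(M-1)^2+O\{(M-1)^3\}.
\]
By (\ref{moments}) and Jensen's inequality, each of
\[
M-1-\frac{m_2}2-\frac{m_3}6-\frac{m_4}{24},\qquad
\Big(M-1-\frac{m_2}2\Big)\Big(M-1+\frac{m_2}2\Big),\qquad(M-1)^3
\]
has $L^1$ norm at most $C\sum_jp_j\delta_j^5\le C\bar\eta V/s_+$. Therefore
\begin{equation}\label{mean}
\E\lambda=\kappa-s_+\E\Big(\frac{m_3}6+\frac{m_4}{24}-\frac{m_2^2}8\Big)+O(\bar\eta V).
\end{equation}
Now $\Var y_j=(1-p_j)/s_j$, and $s_+m_2$ is chi-squared with $d$ degrees of freedom and non-centrality $T_2$. So
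\begin{align*}
s_+\E m_3&=T_3+3\sum_jt_j,\\
s_+\E m_4&=T_4+6|t|^2+3r-\{6T_2+3(2D-1)\}/s_+,\\
s_+\E m_2^2&=\{(T_2+d)^2+4T_2+2d\}/s_+ .
\end{align*}
Stirling's series $\omega(v)=1/(12v)+O(v^{-3})$ gives $\omega(a_j)=1/(12s_j)+O(\delta_j^3)$. Expanding $\log(1+t_j)$, we get
\[
\kappa=\frac{T_3}6-\frac{T_4}{12}+\frac12\sum_jt_j-\frac{|t|^2}4+\frac1{12s_+}-\frac r{12}+O(\bar\eta V).
\]
Substitution in (\ref{mean}) yields
\[
\E\lambda=-\frac{T_4}8-\frac{|t|^2}2-\frac{5r}{24}
+\frac1{s_+}\Big\{\frac{T_2^2}8+\frac{(D+2)T_2}4+\frac{3D^2+6D-4}{24}\Big\}+O(\bar\eta V).
\]
By (\ref{vars}), the explicit terms equal $-\sigma^2/2$.\done

\head{Lemma 2}{\itshape Let $Z$ be standard Gaussian in any subspace, and let
\[
F=\ip mZ+\sum_k\beta_k\wick{Z_k^2}+\sum_k\beta_k'\wick{Z_k^3},
\]
with $m$ arbitrary and $|\beta_k|,|\beta_k'|\le\delta$. Then $|\E g(F)-\E g(\|F\|_2\,\xi)|\le C\delta$ for every $1$-Lipschitz $g$.}

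\head{Proof of Lemma 2}In the notation of (G4), $\nabla F=\Pi v$ and $\nabla\widetilde F=\Pi\tilde v$. Here $v_k$ and $\tilde v_k$ are quadratic polynomials in $Z_k$ alone, and their derivatives $v_k'$ and $\tilde v_k'$ have $L^4$ norm at most $C\delta$. The gradient of $T=\ip{\Pi v}{\Pi\tilde v}$ is the projection of the vector with entries $v_k'(\Pi\tilde v)_k+\tilde v_k'(\Pi v)_k$. By (G2), the Cauchy--Schwarz inequality and (G3),
\[
\Var T\le C\delta^2\sum_k\big\{\|(\Pi v)_k\|_4^2+\|(\Pi\tilde v)_k\|_4^2\big\}
\le C\delta^2\,\E\big(|\nabla F|^2+|\nabla\widetilde F|^2\big)\le C\delta^2\|F\|_2^2 .
\]
Now apply (G4).\done

\head{Proof of Proposition 2(ii)}We work in case (B) and put $\varepsilon=\sqrt n\,\rho$. Lemmas 3 and 4, used here and in the next proof, are given afterwards. It is enough to consider sequences along which $\bar\eta\to0$ and $\varepsilon\to\varepsilon_*\in[0,\infty]$, and we may pass to subsequences.

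Suppose first that $\varepsilon_*<\infty$. Then $nV$ is bounded, so we may assume that $\|F_1\|_2\to\tau_1<\infty$. Lemma 2, applied to linear combinations of $F_1$ and $F_3$, gives $(F_1,F_3)\to(\tau_1\xi_1,\varepsilon_*\xi_3)$ in law, where $\xi_1$ and $\xi_3$ are independent standard normal variables. By (\ref{sample}),
\[
\Lambda=F_1+F_3-(\tau_1^2+\varepsilon_*^2)/2+o_P(1).
\]
By Le Cam's first and third lemmas \cite[Chapter 6]{vdv}, $P^n$ is contiguous to $N^n$, and $F_3\to\mathcal N(\varepsilon_*^2,\varepsilon_*^2)$ in law under $P^n$.

\emph{Upper bound.} Let $Q$ be the translate of $N$ with density $\exp(S_1-\E S_1^2/2)$ relative to $N$. The variables $e^\Lambda$ and $\exp(F_1-\E F_1^2/2)$ are non-negative with mean one, and so are their limits in law. They are therefore uniformly integrable, and
\[
\TV(P^n,Q^n)\to\tfrac12\E\big\{e^{\tau_1\xi_1-\tau_1^2/2}\,|e^{\varepsilon_*\xi_3-\varepsilon_*^2/2}-1|\big\}=\Psi(\varepsilon_*).
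\]

\emph{Lower bound.} We may assume that $\varepsilon_*>0$. Take any sequence of non-degenerate Gaussian laws $Q$. In our coordinates, $Q^n$ is the law of $Z+\Delta$, where $\Delta=m+AZ$, $m\in\EE^n$, and $A$ is a symmetric operator on $\EE^n$ with eigenvalues $\beta_k-1>-1$. Extend $A$ by zero on the orthogonal complement. If $\tilde m_k$ are the coordinates of $m$ in an eigenbasis, the Hellinger affinity of $N^n$ and $Q^n$ is
\[
\prod_k\Big\{1-\frac{(\beta_k-1)^2}{1+\beta_k^2}\Big\}^{1/2}\exp\Big\{-\frac{\tilde m_k^2}{4(1+\beta_k^2)}\Big\}.
\]
If this tends to $0$, contiguity gives $\TV(P^n,Q^n)\to1$. Otherwise we may assume that it is bounded away from $0$. Then the $\beta_k$ are uniformly bounded, and hence $K^2=|m|^2+\operatorname{tr}A^2=\E|\Delta|^2$ is bounded.

Index the $nD$ coordinates by $k$, and write $F_3=-\frac16\sum_ke_k\wick{Z_k^3}$, where $0<e_k\le\bar\eta$. With $v_k=e_k\wick{Z_k^2}$,
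\[
-6\{F_3(Z+\Delta)-F_3(Z)\}=3\ip vm+3\ip v{AZ}+\sum_ke_k(3Z_k\Delta_k^2+\Delta_k^3).
\]
The $\Delta_k$ are Gaussian with $\sum_k\|\Delta_k\|_2^2=K^2$, so the last sum has $L^1$ norm at most $C\bar\eta(K^2+K^3)$. The centred vector $v$ has covariance matrix $(2e_ke_l\Pi_{kl}^2)$. Its operator norm is at most $2\bar\eta^2$, because $\sum_l\Pi_{kl}^2\le1$. Thus $\E\ip vm^2$ and $\E|Av|^2$ are at most $2\bar\eta^2K^2$. Finally, $\ip v{AZ}$ is odd in $Z$ and so has mean zero, and (G2) gives
\[
\E\ip v{AZ}^2\le2\E|Av|^2+8\bar\eta^2\sum_k\E\{Z_k^2(AZ)_k^2\}\le C\bar\eta^2K^2 .
\]
It follows that $F_3\to\mathcal N(0,\varepsilon_*^2)$ in law under $Q^n$. The event $\{F_3>\varepsilon_*^2/2\}$ then has limiting probability $\Phi(\varepsilon_*/2)$ under $P^n$ and $\Phi(-\varepsilon_*/2)$ under $Q^n$. The difference is $\Psi(\varepsilon_*)$, as required.

If $\varepsilon_*=\infty$, fix $L>0$ and apply Lemma 3. By the case already proved, the lower limit of $\inf_Q\TV(P^n,Q^n)$ is at least $\Psi(\sqrt{L/54})$. Let $L\to\infty$.\done

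\head{Proof of Proposition 2(iii)}We remain in case (B). By the triangle inequality, it suffices to prove that
\begin{equation}\label{two}
\TV(P^n,N^n)\le C\min(1,\varepsilon),\qquad\TV(P^n,\widetilde Q)\ge\min(1,\varepsilon)/C .
\end{equation}
Suppose that $\varepsilon\le1/11$. By (\ref{rho}) and (\ref{rhobound}), $\bar\eta^2\le nV\le27\varepsilon^2<1/4$ and $\|F\|_2\le4\varepsilon$. So (\ref{sample}) gives $\E|\Lambda-F|\le C\varepsilon^2$. The variable $e^\Lambda-1-F$ has mean zero and is at least $\Lambda-F$. Hence
\begin{equation}\label{L1}
\E|e^\Lambda-1-F|=2\E(e^\Lambda-1-F)_-\le2\E|\Lambda-F|\le C\varepsilon^2 .
\end{equation}
This proves the first bound in (\ref{two}), which is trivial for $\varepsilon>1/11$.

Let $\phi$ be the standard Gaussian density on $\EE^n$, and let $f=\phi e^\Lambda$. In our coordinates, $\widetilde Q$ is invariant under $z\mapsto m-z$ for some $m\in\EE^n$. Therefore
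\[
4\TV(P^n,\widetilde Q)\ge W,\qquad\text{where }W=\int|f(z)-f(m-z)|\,dz .
\]
Taylor's formula in the direction $m$, together with (G3), gives
\begin{align*}
\int|\phi(z-m)-\phi(z)(1+\ip mz)|\,dz&\le\tfrac12\E\big|\ip mZ^2-|m|^2\big|\le|m|^2,\\
\int|(\phi F)(z-m)-(\phi F)(z)|\,dz&\le\E|\ip m{\nabla F}-\ip mZF|\le C|m|\varepsilon .
\end{align*}
Since $F=F_1+F_3$ is odd, these bounds and (\ref{L1}) imply that
\[
W\ge\E|2F-\ip mZ|-C(\varepsilon+|m|)^2 .
\]
By orthogonality of the chaoses and the triangle inequality,
\[
\|2F-\ip mZ\|_2\ge\max(2\varepsilon,\,|m|-8\varepsilon)\ge(\varepsilon+|m|)/6 .
\]
By (G3), there is thus an absolute constant $\varepsilon_1\in(0,1/11]$ such that $W\ge\varepsilon/C$ whenever $\varepsilon\le\varepsilon_1$ and $|m|\le\varepsilon_1$. If instead $|m|>\varepsilon_1$, the first bound in (\ref{two}) gives $W\ge2\Psi(\varepsilon_1)-C\varepsilon$. So the second bound in (\ref{two}) holds for all $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is absolute.

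Now let $\varepsilon>\varepsilon_0$ and put $L=\varepsilon_0^2$, so that $nV>L$. If $a_{\min}\ge3/L$, Lemma 3 reduces the problem to the case just treated, and shows that the distance is at least an absolute constant. If $a_{\min}<3/L$, Lemma 4, applied to the first observation, gives the same conclusion.\done

\medskip
The next lemma adapts a projection step from \cite{dmr}. Note that linear maps preserve symmetry and Gaussianity, and do not increase total variation distance.

\head{Lemma 3}{\itshape Let $D\ge3$, $a_{\min}\ge3/L$ and $n\sum_j1/a_j>L$. There are $1\le n'\le n$ and $3\le D'\le D$ such that the model $P'$ with parameters $\alpha,a_1,\dots,a_{D'}$ satisfies $L/54\le n'\rho'^2\le L/6$. Moreover, $(P')^{n'}$ is the image of $P^n$ under a surjective linear map.}

\head{Proof of Lemma 3}Let $V=\sum_j1/a_j$. If $V\le L$, take $D'=D$ and $n'=\lfloor L/V\rfloor$. Otherwise take $n'=1$, and let $D'$ be the largest index with $\sum_{j\le D'}1/a_j\le L$. Each term is at most $L/3$, so $D'\ge3$. In both cases $L/2\le n'\sum_{j\le D'}1/a_j\le L$, and (\ref{rhobound}) applies. The map keeps the first $D'$ coordinates of the first $n'$ observations and recentres them. It has the stated image by (\ref{gamma}).\done

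\head{Lemma 4}{\itshape If $D\ge3$, $a_{\min}\le K$ and $Q$ is a law on $\HH$ symmetric about some point, then $\TV(P,Q)$ is bounded below by a positive number depending only on $K$.}

\head{Proof of Lemma 4}Assume that $a_1=a_{\min}$. Put $\beta=\{12(1+K)\}^{-1/2}$ and $v=\beta a_1$. Consider the vectors
\[
v(2,-1,-1,0,\dots,0),\quad v(-1,2,-1,0,\dots,0),\quad v(-1,-1,2,0,\dots,0).
\]
Let $B_P$ and $B_Q$ be the products of the values at these vectors of the characteristic function of $\alpha w$, under $P$ and $Q$ respectively. The vectors sum to zero and $Q$ is symmetric, so $B_Q$ is real. Also $|B_P-B_Q|\le6\TV(P,Q)$.

Put $z_{jk}=v/(a_j+k)$. By (\ref{gamma}) and Euler's product for the gamma function,
\[
B_P=\prod_{j=1}^3\frac{\Gamma(a_j+2iv)\Gamma(a_j-iv)^2}{\Gamma(a_j)^3}
=\prod_{j=1}^3\prod_{k\ge0}\frac1{1+3z_{jk}^2-2iz_{jk}^3}.
\]
We have $\sum_{j,k}z_{jk}^2\le3\beta^2(1+a_1)\le1/4$. Each denominator therefore has modulus at most $1+4z_{jk}^2$, so $|B_P|\ge e^{-1}$. Each factor has argument in $(0,2z_{jk}^3]$, and $z_{10}=\beta$. Hence the argument of $B_P$ lies between $\arctan\{2\beta^3/(1+3\beta^2)\}$ and $1/4$. This bounds $\operatorname{Im}B_P$ below in terms of $K$ alone.\done

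\head{Proof of Proposition 3}In this proof, constants may depend on the fixed quantities. Denote the given values of $b$ and $c$ by $b_0$ and $c_0$, and put $\theta_0=(0,b_0,c_0)$. Consider the enlarged parameter set
\[
\Theta=\{(\alpha,b,c)\in\mathbb R\times(0,\infty)\times\HH:\ 1+\alpha c_j>0\text{ for all }j\},
\]
which is open and contains $\theta_0$. Until the last step, the data are drawn from $P_{\theta_0}$.

\emph{Step 1: smoothness across $\alpha=0$.} Let $k_w(\alpha)=\log(D^{-1}\sum_je^{\alpha w_j})$ and
\[
K_\alpha(w)=D\int_0^1(1-v)k_w''(v\alpha)\,dv .
\]
Since $k_w(0)=k_w'(0)=0$, this equals $D\alpha^{-2}k_w(\alpha)$ for $\alpha\ne0$, and $|w|^2/2$ for $\alpha=0$. For $\alpha\ne0$, the density of $w$ is proportional to $\prod_ju_j^{a_j}$. Thus, for every $\theta\in\Theta$, the law $P_\theta$ has density
\[
f_\theta(w)\propto\exp\{b\ip cw-bK_\alpha(w)\}.
\]
In particular, $f_\theta$ is log-concave.

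The derivatives of $k_w$ are cumulants of distributions supported on $[-|w|,|w|]$. Hence $|\partial_\alpha^qK_\alpha(w)|\le C_q|w|^{q+2}$ for all $q\ge0$. The function $w\mapsto k_w(1)$ has positive definite Hessian on $\HH$ and minimum value $0$ at the origin. It is therefore at least $\min(|w|^2,|w|)/C$, which gives
\[
K_\alpha(w)\ge\min(|w|^2,|w|/|\alpha|)/C .
\]
For $\theta$ near $\theta_0$, the exponent in $f_\theta$ is consequently at most $C-|w|$. By dominated convergence, the normalising constant is smooth near $\theta_0$. So $\log f_\theta(w)$ is smooth there, and its $\theta$-derivatives of order at most three are bounded by $C(1+|w|^5)$.

\emph{Step 2: if $\TV(P_\theta,P_{\theta_0})\to0$ along a sequence in $\Theta$, then $\theta\to\theta_0$.} This is clear for terms with $\alpha=0$. For the other terms, Proposition 2(iii) with $n=1$ gives $a_{\min}\to\infty$ and $\TV(N,P_{\theta_0})\to0$. The mean and covariance of $N$ therefore converge to $c_0$ and $H/b_0$. Considering the variance of $w_j-w_k$, we obtain
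\[
\frac1{\alpha^2a_j}+\frac1{\alpha^2a_k}\to\frac2{b_0}\qquad(j\ne k).
\]
Since $D\ge3$, this forces $\alpha^2a_j\to b_0$ for each $j$. Hence $\alpha\to0$, $b\to b_0$ and $\alpha c\to0$. The mean of $N$ is $\alpha^{-1}H\log(\mathbf 1+\alpha c)=c+o(|c|)$, so $c\to c_0$.

\emph{Step 3: global consistency.} For a law $Q$ on $\HH$, let $\mathcal L(Q)$ be the supremum of $\int\log f\,dQ$ over upper semicontinuous log-concave densities $f$. Theorem 2.15 of \cite{dss} states that $\mathcal L$ is continuous, in the Wasserstein distance of order one, on laws with a finite first moment. The empirical law $\mathbb P_n$ converges almost surely to $P_{\theta_0}$ in that distance, and $\mathcal L(P_{\theta_0})=\int\log f_{\theta_0}\,dP_{\theta_0}$. Hence
\[
r_n=\mathcal L(\mathbb P_n)-\int\log f_{\theta_0}\,d\mathbb P_n\to0\quad\text{almost surely}.
\]
Let $\theta\in\Theta$ have likelihood at least that of $\theta_0$, and put $A_\theta=\int\sqrt{f_\theta f_{\theta_0}}$. Then $\sqrt{f_\theta f_{\theta_0}}/A_\theta$ is a log-concave density, so
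\[
\mathcal L(\mathbb P_n)\ge\int\log f_{\theta_0}\,d\mathbb P_n-\log A_\theta .
\]
Thus $A_\theta\ge e^{-r_n}$, and $\TV(P_\theta,P_{\theta_0})^2\le1-A_\theta^2\le2r_n$ simultaneously for all such $\theta$. By Step 2, all of them eventually lie in any given closed ball about $\theta_0$. By continuity, the maximum over $\Theta$ is then attained, and every maximiser lies in that ball.

\emph{Step 4: the information.} At $\theta_0$, the score for $\alpha$ is $-\frac{b_0}6\sum_j(w_j^3-c_{0j}^3)$. This is $S/\alpha$ in the notation of case (A), for any small $\alpha\ne0$. The scores for $b$ and $c$ form a basis of the space spanned by the $Z_j$ and $|Z|^2-d$. This space contains $S_1$ and is orthogonal to $S_3$. It is also orthogonal to $S_2$, because $\E(S_2|Z|^2)=-\sum_jt_jH_{jj}=0$. The residual variance of the score for $\alpha$ is therefore $(\E S_2^2+\E S_3^2)/\alpha^2=I>0$. So the information matrix $\mathcal I$ is non-singular, and $(\mathcal I^{-1})_{11}=1/I$.

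\emph{Step 5: the limit law.} By Steps 1 and 4, with probability tending to one the log-likelihood is strictly concave on a small fixed ball about $\theta_0$. By Step 3, the global maximiser $\hat\theta$ is then unique. Let $U_n$ be $n^{-1/2}$ times the total score at $\theta_0$. Taylor expansion, with the bounds of Step 1, gives
\begin{gather*}
\sqrt n(\hat\theta-\theta_0)=\mathcal I^{-1}U_n+o_P(1),\\
\sum_{i=1}^n\log\frac{f_{(h/\sqrt n,b_0,c_0)}(w_i)}{f_{\theta_0}(w_i)}=hU_{n,1}-\frac{h^2\mathcal I_{11}}2+o_P(1).
\end{gather*}
By Le Cam's first lemma, the law of the sample in the proposition is contiguous to $P_{\theta_0}^n$. Existence, uniqueness and consistency therefore carry over to it. His third lemma gives $\sqrt{nI}\,\hat\alpha\to\zeta$ in law.

Since $\zeta$ has no atom at $0$, we have $\hat\alpha\ne0$ with probability tending to one, and $\hat\theta$ then belongs to the original model. Finally,
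\[
\frac{\hat a_j}n=\frac{\hat b(1+\hat\alpha\hat c_j)}{n\hat\alpha^2},
\]
and the continuous mapping theorem completes the proof.\done

\section{Discussion and Conclusions}

For $D\ge3$, the accuracy of the Gaussian limit in \cite{ptw} is governed by $n\alpha^2J$, and that of the best logistic normal approximation by $n\rho^2$. Neither statement restricts the dimension or the sample size. The large fitted Dirichlet parameters near $\alpha=0$ come from the parametrisation. In the coordinates $(\alpha,b,c)$ the model is regular there, and $\hat a_j$ is approximately $\hat b/\hat\alpha^2$ with $\hat\alpha$ of order $n^{-1/2}$. These coordinates are therefore the natural ones in which to fit and report the model when $\hat\alpha$ is small.\medskip

Two cases are not settled here. For $D=2$ we have proved only the expansion in Proposition 1(i); the score for $\alpha$ vanishes, so a sharp result needs a higher-order term. Proposition 3 keeps $D$ fixed, and we have not studied the maximum likelihood estimator in growing dimension.

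\end{document}
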